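# Sharp Spectral Guarantees and an Average-Case Approximation Scheme for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much variance a $k$-sparse principal component is guaranteed to explain when only the eigenvalues of the $n\times n$ covariance matrix are known. All results assume that $L=\log(n/k)$ is large in terms of the accuracy $\epsilon$.

For every covariance matrix, a randomized polynomial-time algorithm attains $1-\epsilon$ times an explicit function $\Phi$ of the spectrum, evaluated after the top $\lceil L^8\rceil$ eigenvalues are lowered to the smallest among them. For large $k$, $\Phi$ is also the asymptotic optimal value under uniformly random eigenvectors. Random eigenvectors are therefore asymptotically the worst case, leading constant included, whenever those top eigenvalues are asymptotically equal.

If the leading eigenvalues decay and $k\ge L^8$, we show that the worst case is instead given asymptotically by a reverse water-filling formula. For $k\ge L^8$, the two formulas determine the worst case of every spectrum within a factor $2+\epsilon$. Finally, for every spectrum, sparse PCA with uniformly random eigenvectors has a polynomial-time approximation scheme that succeeds with probability $1-\epsilon$.

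*Key words:* Sparse PCA, Spectral Bounds, Randomized Algorithms, Random Matrices, Rate Distortion

## 1. Introduction

Given a positive semidefinite matrix $A\in\mathbb R^{n\times n}$ and an integer $k\le n$, sparse principal component analysis is the problem

$$\text{(SPCA)}\qquad w^*(A):=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{1}$$

Let $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$ be the spectrum of $A$, and let $\mathrm{av}(\lambda)$ be its mean. Ordinary PCA explains variance $\lambda_1$. Li and Xie [17] obtain the $n/k$ optimality gaps of their relaxations from the inequality $w^*\ge k\lambda_1/n$. The largest diagonal entry gives $w^*\ge\mathrm{av}(\lambda)$. The best possible bound of this kind is

$$V(\lambda):=\min\{w^*(U^\top\mathrm{Diag}(\lambda)U):\ U\text{ orthogonal}\}.\tag{2}$$

Thus $V(\lambda)/\lambda_1$ is the share of the PCA variance that survives a sparsity requirement in the least favorable coordinate system. We study the value of $V$, the eigenvectors that attain it, and algorithms that reach it.

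Li and Xie also found that simple heuristics are nearly optimal in their experiments, despite weak worst-case ratios. This raises a companion question: for a prescribed spectrum, is a typical instance easy to solve almost optimally?

### 1.1. Summary of Main Contributions and Organization

Put $L=\log(n/k)$, $r=\lceil L^8\rceil$ and $J(v)=v-1-\log v$. The *clipped spectrum* $\bar\lambda$ has entries $\min\{\lambda_j,\lambda_r\}$. Define

$$\Phi(\lambda):=\max\Big\{\frac1n\sum_j\lambda_jv_j:\ v_j\ge1,\ \sum_jJ(v_j)\le2kL\Big\},\tag{3}$$

$$\Psi(\lambda):=\max\Big\{\frac kn\sum_j\lambda_jp_j:\ 0\le p_j<1,\ \sum_j\log\frac1{1-p_j}\le2L\Big\}.\tag{4}$$

Each is computed by solving one scalar equation. Fix $\epsilon>0$, and let $L$ exceed a constant depending only on $\epsilon$.

(i) Section 3 gives a randomized polynomial-time algorithm that attains $(1-\epsilon)\Phi(\bar\lambda)$ on **every** matrix with spectrum $\lambda$ (Theorem 1). It makes no assumption on the eigenvectors or on $k$ beyond the size of $L$.

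(ii) Section 4 shows that $\mathrm{av}(\lambda)+\Psi(\lambda)$ is also attainable up to $1-\epsilon$ when $k\ge L^8$, and it constructs bad eigenvectors (Theorem 2). Table 1 lists the consequences for $V$.

(iii) Section 5 gives a $(1-\epsilon)$-approximation algorithm for an arbitrary spectrum with uniformly random eigenvectors (Theorem 3). It succeeds with probability $1-\epsilon$ and needs no clipping.

Section 2 collects the common tools, and Appendix A contains the deferred proofs.

**Table 1** The worst-case value as $n/k\to\infty$

| Spectrum | Sparsity | $V(\lambda)$ |
|---|---|---|
| $\lambda_r/\lambda_1\to1$ | any $k$ | $(1+o(1))\,\Phi(\lambda)$ |
| $\lambda_r/\lambda_{\lceil L\rceil}\to0$ | $k\ge L^8$ | $(1+o(1))\,(\mathrm{av}(\lambda)+\Psi(\lambda))$ |
| arbitrary | $k\ge L^8$ | between $\frac12-o(1)$ and $1+o(1)$ times $\Phi(\bar\lambda)+\Psi(\lambda)$ |

### 1.2. Relevant Literature

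**Worst-Case Guarantees.** Spectral lower bounds for SPCA appear in [17, 18]. Papailiopoulos et al. [19] give an approximation ratio that improves with eigenvalue decay. Chan et al. [3] prove a ratio of $n^{-1/3}$ and show that a worst-case approximation scheme would imply P = NP. See [6] for recent rounding results.

Converse bounds for restricted isometry constants [11, 20] constrain the sparse eigenvalues of every matrix of a given rank, but do not use the full spectrum. Erdős and Spencer [8] showed that random two-colorings minimize subgraph imbalance up to a constant factor. Theorem 1 is a comparison in that spirit, with the sharp constant and a prescribed spectrum.

**Random Instances.** The sparse eigenvalues of white Wishart matrices are estimated in [1, 2, 16]. These works concern the optimal value for one ensemble, rather than algorithms for general spectra. The exponent behind (3) is related to rank-one spherical integrals [13]. For the large average submatrix problem, where coefficients must be equal, Gamarnik and Li [12] give evidence of a constant-factor algorithmic gap. Theorem 3 shows that SPCA with random eigenvectors has no such gap as $n/k\to\infty$.

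**Techniques.** We borrow four ideas.

- The steering rule is a discretized Föllmer drift [10].
- Spreading its entropy cost evenly through unequal coefficients follows power allocation in sparse regression codes [21] and relative entropy coding [9].
- The multiplicative weight martingales resemble stochastic localization [7].
- Formula (4) is reverse water-filling [4], and our lower bound adapts the principle that Gaussian sources are the hardest to compress [14].

The main task here is to carry out Gaussian steering on an arbitrary finite set of vectors.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We assume $\lambda\ne0$ and $\epsilon\le1/20$. Constants $c>0$ and those in $O(\cdot)$ may depend on $\epsilon$ only. Losses that are absolute multiples of $\epsilon$ are removed by rescaling $\epsilon$. Running times count real arithmetic operations, with eigendecomposition, scalar root finding and Gaussian sampling as primitives.

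We use three standard facts about independent standard Gaussians.

- A $1$-Lipschitz function of them has variance at most $1$.
- For $a\ge0$ and $Z=\sum_ja_j(g_j^2-1)$, each of the events $Z\ge2|a|\sqrt x+2\|a\|_\infty x$ and $Z\le-2|a|\sqrt x$ has probability at most $e^{-x}$ [15].
- For $m\le n$, the singular values of an $n\times m$ Gaussian matrix lie within $\sqrt m+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [5].

## 2. The Bound $\Phi$ and a Steering Schedule

This section records the properties of $\Phi$ and describes the Gaussian process that our algorithms imitate. Throughout, $\mu\neq0$ is a spectrum, $\bar\sigma_j=\mu_j/n$ and $\bar\Sigma=\mathrm{Diag}(\bar\sigma)$.

### 2.1. Properties of $\Phi$

By Lagrange duality, the maximizer for $\Phi(\mu)$ is $v_j^*=(1-\theta\bar\sigma_j)^{-1}$, where $\theta\in(0,1/\bar\sigma_1)$ solves $\sum_jJ(v_j^*)=2kL$.

**Lemma 1.** *With $\Phi=\Phi(\mu)$, the following hold:*

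*(i) $\theta\Phi=2kL+\sum_j\log v_j^*$, and hence $\bar\sigma_1\le\Phi/(2kL)$;*

*(ii) $\Phi-\mathrm{av}(\mu)\le\min\{4kL/\theta,\ 2\sqrt{kL\bar\sigma_1\Phi}\}$.*

*Proof.* Part (i) follows by summing $\theta\bar\sigma_jv_j^*=v_j^*-1$. Since $J(v)\ge(v-1)^2/(2v)$ for $v\geq1$, we have $\sum_j(v_j^*-1)^2/v_j^*\le4kL$. The left side equals $\theta\sum_j\bar\sigma_j(v_j^*-1)=\theta(\Phi-\mathrm{av}(\mu))$, which gives the first bound in (ii). The second follows from Cauchy–Schwarz and $\sum_j\bar\sigma_j^2v_j^*\le\bar\sigma_1\Phi$. □

**Lemma 2.** *Let $B\succeq0$ have uniformly random eigenvectors in a fixed subspace of codimension at most $r$, and vanish on its complement. Suppose that its sorted spectrum is at most $\mu$ entrywise. Fix at most $\binom nk$ subspaces of dimension at most $k$. If $L$ is large, then with probability at least $1-e^{-\epsilon L/2}$, every $x$ in these subspaces satisfies $x^\top Bx\le(1+5\epsilon)\Phi(\mu)|x|^2$.*

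*Proof.* See Appendix A.1. □

In particular, $V(\lambda)\le(1+5\epsilon)\Phi(\lambda)$.

### 2.2. The Schedule

If $\mathrm{av}(\mu)\ge(1-\epsilon)\Phi(\mu)$, the largest diagonal entry already meets our target. The next lemma handles the remaining case.

**Lemma 3.** *Suppose $\Phi(\mu)=1$ and $\mathrm{av}(\mu)<1-\epsilon$. One can compute $\Delta_1,\dots,\Delta_k>0$ with sum $1$ and nonnegative diagonal matrices $D_0,\dots,D_k$ as follows. Put*

$$s_p=\sum_{b\le p}\Delta_b,\qquad F_p=I+(1-s_p)D_p,\qquad Q_b=D_0^2+\sum_{1\le p<b}\Delta_pD_p^2 .$$

*Then:*

*(i) $\Delta_b(\epsilon kL+\operatorname{tr}Q_b)\le(2-3\epsilon)L$ for $b\in[k]$, and in particular $\Delta_b=O(1/k)$;*

*(ii) $W:=\operatorname{tr}(\bar\Sigma D_0^2)+\sum_{p\in[k]}\Delta_p\operatorname{tr}(\bar\Sigma F_p^2)\ge1-3\epsilon-O(1/k)$;*

*(iii) $\|D_p\|=O(1)$ and $D_p\preceq O(kL)\bar\Sigma$ for $p\ge1$. Also $D_0^2\preceq O(kLv_1^*)\bar\Sigma$ and $\sum_{j:\mu_j>0}(Q_{k+1})_{jj}/\bar\sigma_j=O(k^2L^2)$.*

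*Proof.* See Appendix A.2. □

To interpret the lemma, take standard Gaussian vectors $z,\tilde g_1,\dots,\tilde g_k$. Shift $\tilde g_b$ by $\sqrt{\Delta_b}\,(D_0z+\sum_{p<b}\sqrt{\Delta_p}D_p\tilde g_p)$. The sum of the shifted vectors with coefficients $\sqrt{\Delta_b}$ is $D_0z+\sum_p\sqrt{\Delta_p}F_p\tilde g_p$, whose expected squared $\bar\Sigma$-norm is $W$. By (i), each shift has mean squared length below $2L$. A shift of that length is what one can expect to find among $n/k$ candidates.

## 3. An Algorithm for Arbitrary Eigenvectors

This section proves our main result.

**Theorem 1.** *For every $\epsilon>0$ there are $L_0$ and a randomized polynomial-time algorithm with the following property. If $L\ge L_0$, then on every positive semidefinite $A$ with spectrum $\lambda$, with probability at least $1-2^{-n}$, it returns a $k$-sparse unit vector $x$ with*

$$x^\top Ax\ge(1-\epsilon)\,\Phi(\bar\lambda).$$

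### 3.1. Preprocessing

Write $A=C^\top C$, where $C$ has $d=\operatorname{rank}A$ rows and $\Sigma:=CC^\top/n=\mathrm{Diag}(\sigma_j)$, with $\sigma_j=\lambda_j/n$. Let $c_i$ be the columns of $C$, and put $g_i=\Sigma^{-1/2}c_i$. Then $\frac1n\sum_ig_ig_i^\top=I$.

To *test* a direction $u\ne0$, we compute

$$\mathrm{val}(u):=\max_{|S|=k}\sum_{i\in S}(c_i^\top u)^2/|u|^2$$

by sorting, and record the top eigenvector of $A_{S,S}$ for the maximizing $S$. Its objective value is $\lambda_{\max}(\sum_{i\in S}c_ic_i^\top)\ge\mathrm{val}(u)$, as in [17, Lemma 1]. For any $z\in[0,1]^n$ with $\sum_iz_i\le k$, we have

$$\sum_iz_i(c_i^\top u)^2\le\mathrm{val}(u)|u|^2.\tag{5}$$

Take $\mu=\bar\lambda$. The case $\bar\lambda=0$ is trivial, so scale to $\Phi(\bar\lambda)=1$. We may assume $\mathrm{av}(\bar\lambda)<1-\epsilon$, which forces $v_1^*\ge1+\epsilon$. Clipping gives $rJ(v_1^*)\le2kL$. Hence

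$$k\ge cL^7,\qquad v_1^*=O(k/L^7).\tag{6}$$

Apply Lemma 3, and restrict all diagonal matrices to the first $d$ coordinates. Note that $\bar\Sigma\preceq\Sigma$.

Test the coordinate directions and all nonzero vectors $c_i$, $\Sigma^{-1}D_pc_i$ and $\Sigma^{-1}\bar\Sigma F_pc_i$ with $p\in[k]$. If some value is at least $1$, we are done. Assume from now on that all are below $1$. In particular, $|c_i|<1$.

Call $i$ *bad* if $g_i^\top Q_{k+1}g_i>kL^3$. The coordinate tests and Lemma 3(iii) give

$$\sum_{i\in S}g_i^\top Q_{k+1}g_i=O(k^2L^2)\qquad\text{whenever }|S|\le k.\tag{7}$$

So fewer than $k$ features are bad. Let $q_{bi}=g_i^\top Q_bg_i$ if $i$ is not bad, and $q_{bi}=0$ otherwise. For $\omega=(i,s)\in\Omega:=[n]\times\{\pm1\}$, define

$$x_{bi}^2=\frac{(2-2\epsilon)L}{\epsilon kL+q_{bi}},\qquad f_b(\omega)=s\,x_{bi}\,g_i,\qquad\pi^b(\omega)=\frac{\Delta_b}{2n\,x_{bi}^2}.$$

Features that are expensive to steer thus get smaller coefficients and are sampled more often. We have $x_{bi}^2=O(1/k)$ and $\pi^b(\omega)=O(L^2/n)$. By Lemma 3(i), the total mass of $\pi^b$ is at most $1-\epsilon/2$. Moreover,

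$$\sum_\omega\pi^bf_b=0,\qquad\sum_\omega\pi^bf_bf_b^\top=\Delta_bI,\qquad f_b^\top Q_bf_b\le(2-2\epsilon)L\ \text{ if }i\text{ is not bad}.\tag{8}$$

For $1\le p<b$, define two kernels:

$$H(\omega,\omega')=\tfrac1L\,f_b(\omega)^\top D_pf_p(\omega'),\qquad B(\omega,\omega')=k\,f_b(\omega)^\top\bar\Sigma F_pf_p(\omega').$$

We suppress their dependence on $(b,p)$. By the tests and Lemma 3(iii), there is $R=O(1)$ such that any $k$ entries in one row of $H$ or $B$ have Euclidean norm at most $R$. Obtain $H'$ and $B'$ by deleting the entries of magnitude above $R/\sqrt k$. Each row loses fewer than $k$ entries.

### 3.2. The Sampling Process

We keep one weight vector $\nu^b$ on $\Omega$ for each future selection $b$. There are $N=n^2$ preliminary steps $t=1-N,\dots,0$, followed by $k$ selection steps. Let $\mathbb E_t$ be expectation given the history through step $t$, and put $\kappa=1/(kL^7)$. A dummy outcome $\varnothing$ has $f_p(\varnothing)=0$ and zero kernel entries.

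**Algorithm 1** One run of steered sampling

1. Set $\nu^b_{-N}=\pi^b$ for all $b\in[k]$.
2. For $t=1-N,\dots,k$, do the following.
   - If $t\le0$, draw a uniform $\zeta_t\in\{\pm1\}^d$. For every $b$, set $\xi^b_t(\omega)=f_b(\omega)^\top D_0\zeta_t/\sqrt N$.
   - If $t\ge1$, draw $\omega_t$ from $\nu^t_{t-1}$, assigning the missing mass to $\varnothing$. For every $b>t$, set $\xi^b_t(\omega)=L\,[H'(\omega,\omega_t)-\mathbb E_{t-1}H'(\omega,\omega_t)]$.
   - For each $b\in[k]$ with $b>t$, update $\nu^b_t=\nu^b_{t-1}+\hat\nu^b_t\,\xi^b_t$. Here $\hat\nu^b_t$ is the restriction of $\nu^b_{t-1}$ to the active elements, defined below.
3. For every weight vector that occurred, test a top eigenvector of $M^b_t:=\sum_{\omega=(i,s)}\nu^b_t(\omega)c_ic_i^\top$.
4. Form $y=\sum_{b:\,\omega_b=(i,s)}s\,x_{bi}e_i$, and record $y/|y|$ if $y\ne0$.

An element $\omega$ is *active* for $b$ at step $t$ if its feature is not bad, it was active at all earlier steps, and

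- (A1) $\nu^b_{t-1}(\omega)\le\kappa/2$;
- (A2) $\nu^b_{t-1}$ has total mass at most $1-\epsilon/4$;
- (A3) $\sum_{t'\le t}\mathbb E_{t'-1}\,\xi^b_{t'}(\omega)^2\le(2-\epsilon)L$.

These conditions are known before step $t$, so every $\nu^b_t(\omega)$ is a martingale. On active elements $|\xi|=O(L^{-2})$, by (6) and (8). Hence all weights lie in $[0,\kappa]$, and each weight vector has mass at most $1$.

Let $\Theta=k\max_{b,t}\|M^b_t\|$, so that $\Theta\le k$. By (5), Step 3 finds a solution of value at least $\Theta$. If $\mathbb P(\Theta>1)>k^{-2}$, repetition therefore proves Theorem 1. **We assume from now on that $\mathbb P(\Theta>1)\le k^{-2}$.** Then $\mathbb E\Theta^2\le2$.

By Cauchy–Schwarz, for every weight vector $\nu^b_t$ and every $\varphi:\Omega\to[-1,1]$,

$$\Big|\Sigma^{1/2}\sum_\omega\nu^b_t\varphi f_b\Big|^2=O(\Theta/k^2).\tag{9}$$

The next two lemmas drive the proof. The first says that steering barely changes the average of any bounded function, even as seen from a future selection. The second says that little mass becomes inactive.

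**Lemma 4.** *Let $1\le p<b$, and let $\varphi_\omega:\Omega\to[-1,1]$ be deterministic functions indexed by $\omega\in\Omega$. Then*

$$\mathbb E\sum_\omega\nu^b_{p-1}(\omega)\,\langle\nu^p_{p-1}-\pi^p,\varphi_\omega\rangle^2=O(L^{-4}).$$

*Proof.* We first bound the conditional variance of one step of $\langle\nu^a_t,\varphi\rangle$, for any $a>t$ and $|\varphi|\le1$. Put $m=\sum_\omega\hat\nu^a_t\varphi f_a$. In this proof, $\Theta_t$ denotes the running maximum defining $\Theta$, taken before step $t$.

For $t\le0$, the variance is $|D_0m|^2/N$. By Lemma 3(iii), (6) and (9), it is $O(L^{-6}\Theta_t/N)$.

For $t\ge1$, write $H'=H-(H-H')$. The variance is at most

$$2\sum_{\omega'}\nu^t_{t-1}(\omega')\big(m^\top D_tf_t(\omega')\big)^2+2L^2\sum_{\omega,\omega'}\nu^a_{t-1}(\omega)\,\nu^t_{t-1}(\omega')\,(H-H')^2(\omega,\omega').$$

The first sum is at most $O(1/k)\|M^t_{t-1}\|\,\|\Sigma^{-1}D_t\|^2|\Sigma^{1/2}m|^2=O(L^2\Theta_t^2/k^2)$. The second sum is at most $\kappa R^2$.

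Thus the variances have predictable upper bounds $\gamma_t$, independent of $a$ and $\varphi$, with

$$\mathbb E\sum_t\gamma_t=O(L^{-6}+L^2/k+kL^2\kappa)=O(L^{-5}).\tag{10}$$

Now fix $\omega$. Let $\mathbb P^\omega$ be the probability measure with density $\nu^b_{b-1}(\omega)/\pi^b(\omega)$. Its conditional density at step $t$ is $1+\chi_t\xi^b_t(\omega)\le2$, where $\chi_t$ indicates that $\omega$ is active. Put $\rho_t=\chi_t\,\mathbb E_{t-1}\xi^b_t(\omega)^2$. By (A3), $\sum_t\rho_t\le2L$.

Under $\mathbb P^\omega$, an increment of $X_t=\langle\nu^p_t-\pi^p,\varphi_\omega\rangle$ has conditional mean at most $\sqrt{\rho_t\gamma_t}$ in absolute value. Its conditional second moment is at most $2\gamma_t$. Separating drift and martingale parts gives

$$\mathbb E^\omega X_{p-1}^2\le(4L+4)\,\mathbb E^\omega\sum_{t<p}\gamma_t.$$

Multiply by $\pi^b(\omega)$ and sum over $\omega$. Since $\nu^b$ has mass at most $1$, the claim follows from (10). □

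**Lemma 5.** *For every step $t<b$, the expected mass of $\nu^b_{t-1}-\hat\nu^b_t$ is $O(L^{-2})$.*

*Proof.* Inactive weights never change. It therefore suffices to bound the expected $\nu^b_{b-1}$-mass of the elements deactivated for each reason. Bad features have mass $O(k/n)$. By Doob's inequality and (10) with $\varphi=1$, condition (A2) fails with probability $O(L^{-5})$.

For (A1), take $\alpha=\epsilon/4$, and use $\mathbb P^\omega$ and $\rho_t$ from the preceding proof. Taylor's theorem gives

$$\mathbb E_{t-1}(1+\chi_t\xi^b_t)^{1+\alpha}\le\exp(\beta\rho_t),\qquad\beta=\tfrac12\alpha(1+\alpha)(1+O(L^{-2})).$$

So $(\nu^b_t(\omega)/\pi^b(\omega))^\alpha\exp(-\beta\sum_{t'\le t}\rho_{t'})$ is a $\mathbb P^\omega$-supermartingale. Also $\log(\kappa/(2\pi^b(\omega)))\ge L-O(\log L)$. By the maximal inequality and (A3), condition (A1) fails with $\mathbb P^\omega$-probability at most

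$$\exp\big(-\alpha L+O(\log L)+\beta(2-\epsilon)L\big)\le e^{-cL}.$$

For (A3), consider a feature that is not bad. By (8), $L^2\langle\pi^p,H(\omega,\cdot)^2\rangle=\Delta_pf_b^\top D_p^2f_b$. Consequently,

$$\sum_{t<b}\mathbb E_{t-1}\xi^b_t(\omega)^2\le(2-2\epsilon)L+\frac{R^2L^2}k\sum_{1\le p<b}|X^p(\omega)|,$$

where $X^p(\omega)=\langle\nu^p_{p-1}-\pi^p,\ kH'(\omega,\cdot)^2/R^2\rangle$. A violation requires $\frac1k\sum_pX^p(\omega)^2\ge cL^{-2}$. By Lemma 4, the martingale property and Markov's inequality, such elements have expected mass $O(L^{-2})$. □

### 3.3. The Value of the Output

*Proof of Theorem 1.* Put $\langle u,v\rangle_*=u^\top\bar\Sigma v$. Define $m_b=\sum_\omega\nu^b_{b-1}f_b$ and $\tilde f_b=f_b(\omega_b)-m_b$. We compare

$$Y=\sum_b(\tilde f_b+m_b)\qquad\text{with}\qquad Y^*=\frac1{\sqrt N}\sum_{t\le0}D_0\zeta_t+\sum_pF_p\tilde f_p.$$

Since $Cy=\Sigma^{1/2}Y$,

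$$y^\top Ay\ge\langle Y,Y\rangle_*\ge2\langle Y,Y^*\rangle_*-\langle Y^*,Y^*\rangle_*.\tag{11}$$

The summands of $Y^*$ are martingale differences. By (8) and the martingale property, $\mathbb E\tilde f_p\tilde f_p^\top=\Delta_pI-\mathbb Em_pm_p^\top$. Together with (9), this gives

$$\mathbb E\langle Y^*,Y^*\rangle_*\le W,\qquad\mathbb E\Big\langle\sum_b\tilde f_b,Y^*\Big\rangle_*=\sum_p\Delta_p\operatorname{tr}(\bar\Sigma F_p)-O(1/k).\tag{12}$$

Next, $m_b$ is the sum over $t<b$ of the martingale differences $\sum_\omega\hat\nu^b_t\xi^b_tf_b$. We compute its correlation with $Y^*$ one step at a time.

**Preliminary steps.** A step $t\le0$ contributes $\frac1N\mathbb E\sum_\omega\hat\nu^b_t\,f_b^\top\bar\Sigma D_0^2f_b$. With $\nu^b_{t-1}$ in place of $\hat\nu^b_t$, the expectation would be $\Delta_b\operatorname{tr}(\bar\Sigma D_0^2)$.

For features that are not bad, $f_b^\top\bar\Sigma D_0^2f_b\le1/k$ by (8) and Lemma 1(i). Lemma 5 bounds their effect on the difference by $O(1/(kL^2))$. By (7), bad features account for $O(\Delta_bkL/n)$. The preliminary steps together therefore contribute

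$$\Delta_b\operatorname{tr}(\bar\Sigma D_0^2)+O\big(1/(kL^2)\big).\tag{13}$$

**Selection steps.** A step $p\in[1,b-1]$ contributes

$$\frac Lk\,\mathbb E\sum_\omega\hat\nu^b_p(\omega)\Big[\langle\nu^p_{p-1},H'B\rangle-\langle\nu^p_{p-1},H'\rangle\langle\nu^p_{p-1},B\rangle\Big],\tag{14}$$

where the kernels are evaluated in row $\omega$ and multiplied entrywise.

For the product of means, $|\langle\nu^p_{p-1},H'\rangle|\le R/\sqrt k$. Also $\langle\nu^p_{p-1},B\rangle=kf_b^\top\bar\Sigma F_pm_p$. By (9), its mean square under $\nu^b_{p-1}$ is $O(\Theta^2/k^2)$. The product thus adds $O(k^{-3/2})$ to the expectation in (14).

For the first term, $HB$, $H'B$ and $H'B'$ differ in fewer than $2k$ places per row. The differences have $\ell_1$-norm $O(1)$, so interchanging these kernels costs $O(\kappa)$. Since $|H'B'|\le R^2/k$, Lemma 4 lets us replace $\nu^p_{p-1}$ by $\pi^p$ at expected cost $O(1/(kL^2))$.

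The resulting quantity is

$$\langle\pi^p,HB\rangle=\frac kL\,\Delta_p\,f_b^\top\bar\Sigma D_pF_pf_b,$$

and it is $O(1/k)$ for every $\omega$. Lemma 5 lets us restore the inactive elements at cost $O(1/(kL^2))$. By (6) and (8), expression (14) equals

$$\Delta_b\Delta_p\operatorname{tr}(\bar\Sigma D_pF_p)+O\big(1/(k^2L)\big).\tag{15}$$

**Summation.** Add (13) and (15) over $b$ and $p$, and use $\sum_{b>p}\Delta_b=1-s_p$. With (12), this yields $\mathbb E\langle Y,Y^*\rangle_*=W+O(1/L)$. By (11) and Lemma 3(ii),

$$\mathbb E\,y^\top Ay\ge1-3\epsilon-O(1/L).$$

The expected squared coefficient at step $b$ is $\Delta_b$. Two selections use the same feature with probability at most $2\kappa$. Hence $\mathbb E|y|^2\le1+O(k\kappa)$, and so

$$\mathbb E\big[y^\top Ay-(1-5\epsilon)|y|^2\big]\ge\epsilon.$$

Since $y^\top Ay=O(k)$ always, the bracket is positive with probability at least $c/k$. The best solution from $O(nk^2)$ runs proves the theorem. □

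Some clipping is unavoidable. A rank-one matrix with a constant eigenvector has $w^*=k\lambda_1/n$, whereas $\Phi(\lambda)\ge2kL\lambda_1/n$. The next section quantifies what such leading eigenvalues guarantee.

## 4. Leading Eigenvalues and Reverse Water-Filling

The maximizer in (4) is $p_j^*=(1-\tau/\sigma_j)_+$, where $\sigma_j=\lambda_j/n$ and $\tau>0$ solves $\sum_j\log_+(\sigma_j/\tau)=2L$. Thus $\Psi(\lambda)=k\sum_j(\sigma_j-\tau)_+$.

**Theorem 2.** *For every $\epsilon>0$ there is $L_0$ such that, if $L\ge L_0$ and $k\ge L^8$, every spectrum satisfies*

$$(1-\epsilon)\max\{\Phi(\bar\lambda),\ \mathrm{av}(\lambda)+\Psi(\lambda)\}\le V(\lambda)\le(1+\epsilon)\big(\Phi(\bar\lambda)+\Psi(\lambda)\big).$$

*On every matrix with spectrum $\lambda$, a randomized polynomial-time algorithm attains the lower bound with high probability.*

*Proof.* The upper bound is proved in Appendix A.3. By Theorem 1, it remains to attain $\mathrm{av}(\lambda)+\Psi(\lambda)$, which we scale to $1$.

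Use the notation of Section 3.1, and test all $c_i$ and all coordinate directions. We may assume that every value is below $1$. Then $|c_i|<1$ and, by (5), $\sigma_j<1/k$.

Let $p_j=(1-3\epsilon)p_j^*$ if $\sigma_j\ge\epsilon/(kL)$, and $p_j=0$ otherwise. Put $P=\mathrm{Diag}(p)$. Then

$$\operatorname{tr}P\le-\log\det(I-P)\le2(1-3\epsilon)L,\qquad k\operatorname{tr}(\Sigma P)\ge(1-3\epsilon)\Psi-2\epsilon.$$

Define

$$a_i=\frac{\epsilon L+g_i^\top Pg_i}{\epsilon L+\operatorname{tr}P}\ge\frac\epsilon3,\qquad\pi_i=\frac{a_i}n,\qquad h_i=\frac{g_i}{\sqrt{a_i}}.$$

Then $\pi$ is a probability distribution, $\mathbb E_\pi hh^\top=I$, and $h_i^\top Ph_i\le\operatorname{tr}P+\epsilon L$.

Draw $i\sim\pi$ and an independent standard Gaussian vector $\eta$. Set $Z=P^{1/2}h_i+(I-P)^{1/2}\eta$, and let $\nu_Z$ be the posterior law of $i$. Call $(i,Z)$ *light* if $\nu_Z(i)\le1/(kL)$. We claim that it is light with probability $1-e^{-cL}$.

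Let $\rho$ be the density of $Z$ and $\gamma$ the standard Gaussian density. Write

$$\nu_Z(i)=\pi_i\cdot\frac{\rho(Z\mid i)}{\gamma(Z)}\cdot\frac{\gamma(Z)}{\rho(Z)}.$$

Each of the following bounds holds with probability $1-e^{-cL}$.

- The first factor is at most $L^2/n$. Indeed, the coordinate tests give $\sum_{i\in S}a_i=O(kL)$ for $|S|\le k$. So the features with $a_i>L^2$ have mass $O(kL/n)$.
- The second factor is at most $e^{(1-3\epsilon/2)L}$. Its logarithm is
$$-\tfrac12\log\det(I-P)+\tfrac12\big(h_i^\top Ph_i-\eta^\top P\eta\big)+h_i^\top P^{1/2}(I-P)^{1/2}\eta.$$
By the Gaussian tail bounds, $\eta^\top P\eta\ge\operatorname{tr}P-\epsilon L$ and the last term is at most $\epsilon L/2$.
- The third factor is at most $e^{\epsilon L}$, by Markov's inequality.

Their product is below $1/(kL)$, which proves the claim.

Given $Z$, draw $i_1,\dots,i_k$ independently from $\nu_Z$. Let $y$ be the sum of $e_{i_b}/\sqrt{ka_{i_b}}$ over the light draws. Then $\mathbb E|y|^2\le1+O(1/L)$. With $m=\mathbb E[h_i1_{\rm light}\mid Z]$,

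$$\mathbb E\,y^\top Ay\ge\mathrm{av}(\lambda)-O(e^{-cL})+(k-1)\,\mathbb E\,m^\top\Sigma m.$$

Use $m^\top\Sigma m\ge2m^\top\Sigma P^{1/2}Z-Z^\top\Sigma PZ$. Both $Z^\top\Sigma PZ$ and $h_i^\top\Sigma P^{1/2}Z$ have mean $\operatorname{tr}(\Sigma P)$. The latter has second moment $O(L^2/k^2)$. By Cauchy–Schwarz, discarding the pairs that are not light changes its mean by $O(1/(kL))$.

It follows that $\mathbb E\,y^\top Ay\ge1-5\epsilon-O(1/L)$. Since $y^\top Ay=O(k)$, repetition finishes the proof as in Section 3.3. □

**Corollary 1.** *The three statements in Table 1 hold.*

*Proof.* The first follows from Theorem 1, Lemma 2 and $\bar\lambda\ge(\lambda_r/\lambda_1)\lambda$. The third follows from Theorem 2.

For the second, choose $p_j=1/2$ for $j\le\lceil L\rceil$ in (4). This gives $\Psi\ge kL\lambda_{\lceil L\rceil}/(2n)$, so $kL\lambda_r/n=o(\Psi)$. Lemma 1(ii) then gives $\Phi(\bar\lambda)\le\mathrm{av}(\lambda)+o(\Phi(\bar\lambda)+\Psi)$. The two sides of Theorem 2 now agree asymptotically. □

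We illustrate the two sharp regimes.

(a) Suppose that the $d\ge L^9$ nonzero eigenvalues are proportional to the quantiles of a fixed distribution with bounded support. Then $V\sim\Phi$, and uniformly random eigenvectors are asymptotically the worst.

(b) Suppose that $\lambda_j=j^{-\alpha}$ for a fixed $\alpha\in(0,1)$, and $k\ge L^8$. Then
$$V\sim\mathrm{av}(\lambda)+\frac kn\cdot\frac\alpha{1-\alpha}\Big(\frac{2L}\alpha\Big)^{1-\alpha}.$$
The second term exceeds $k\lambda_1/n$ by an unbounded factor.

## 5. An Approximation Scheme for Random Eigenvectors

When the eigenvectors are random, the steering process can use the leading eigenvalues without clipping.

**Theorem 3.** *For every $\epsilon>0$ there are $L_0$, $k_0$ and a randomized polynomial-time algorithm with the following property. Let $\lambda$ be any spectrum, let $U$ be Haar orthogonal, and let $A=U^\top\mathrm{Diag}(\lambda)U$. If $L\ge L_0$, then with probability at least $1-\epsilon$ the algorithm returns a feasible $x$ with $x^\top Ax\ge(1-\epsilon)w^*(A)$. If also $k\ge k_0$, then $|w^*(A)/\Phi(\lambda)-1|\le\epsilon$ with the same probability.*

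*Proof.* For $k<k_0$, enumerate all supports. Otherwise scale to $\Phi(\lambda)=1$. By Lemma 2, it suffices to attain a value close to $1$. We may assume $\mathrm{av}(\lambda)<1-\epsilon$. Apply Lemma 3 with $\mu=\lambda$, and write $\Sigma=\mathrm{Diag}(\lambda)/n$.

**Step 1. Gaussian columns.** Choose a uniformly random basis in each eigenspace of $A$. The computed matrix $U$ is then Haar distributed. Let $U_m$ consist of its first $m=\lfloor\epsilon^2n\rfloor$ columns.

Draw an independent $n\times m$ Gaussian matrix $G_0$, and put $T=(G_0^\top G_0)^{1/2}$. By the polar decomposition, $G=U_mT$ is a standard Gaussian matrix. With probability $1-2e^{-\epsilon^2n/2}$, we have $\|T/\sqrt n-I\|\le2\epsilon$.

Condition on $T$, and apply Lemma 2 to the images of the coordinate subspaces under $T/\sqrt n-I$. With probability $1-e^{-\epsilon L/2}$, every $k$-sparse unit vector $y\in\mathbb R^m$ satisfies

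$$(y^\top Ay)^{1/2}\ge|\Sigma^{1/2}Gy|-3\epsilon,\tag{16}$$

where $y$ is padded with zeros on the left side.

**Step 2. Selection.** Split the columns $g_i$ of $G$ into $k$ blocks of size $\ell=\lfloor m/k\rfloor\ge ce^L$. For $b=1,\dots,k$, put

$$h_b=\sqrt{\Delta_b}\Big(D_0\mathbf 1+\sum_{p<b}\sqrt{\Delta_p}D_p\tilde g_p\Big).$$

Let $u_b=h_b/|h_b|$, or any unit vector if $h_b=0$. Select the column $g_{i_b}$ in block $b$ whose inner product with $u_b$ is closest to $|h_b|$. Define $\tilde g_b$ by replacing its $u_b$-component with a fresh standard Gaussian.

The selection uses only the $u_b$-components. Hence the $\tilde g_b$ are independent standard Gaussian vectors, and

$$g_{i_b}=\tilde g_b+h_b+\delta_bu_b$$

for a scalar $\delta_b$. The output is the unit vector $y=\sum_b\sqrt{\Delta_b}\,e_{i_b}$.

**Step 3. Errors.** Put $t_0=\sqrt{(2-3\epsilon)L}$. For $t\in[0,t_0]$, a standard Gaussian is within distance $1$ of $t$ with probability at least $ce^{-t_0^2/2}$. The nearest of $\ell$ samples therefore has mean squared distance $O(1)$ from $t$.

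Lemma 3 gives $\mathbb E|h_b|^2\le t_0^2$, and $|h_b|$ is an $O(1)$-Lipschitz function of the $\tilde g_p$. Thus $\mathbb E(|h_b|-t_0)_+^2=O(1)$. Consequently $\mathbb E\delta_b^2=O(1)$.

Now $Gy=Y^*+\sum_b\sqrt{\Delta_b}\,\delta_bu_b$, where $Y^*=D_0\mathbf1+\sum_p\sqrt{\Delta_p}F_p\tilde g_p$. By Cauchy–Schwarz and Lemma 1(i),

$$\mathbb E|\Sigma^{1/2}(Gy-Y^*)|^2\le\|\Sigma\|\sum_b\mathbb E\delta_b^2=O(1/L).$$

Finally, $\mathbb E|\Sigma^{1/2}Y^*|^2=W$, and $|\Sigma^{1/2}Y^*|$ has variance $O(\|\Sigma\|)=O(1/(kL))$. Chebyshev's inequality, Lemma 3(ii) and (16) complete the proof. □

Theorem 3 concerns generic eigenvectors. It makes no claim about recovering a planted sparse spike.

## 6. Conclusion

For large $n/k$, we have determined the optimal spectral guarantee for SPCA when the top of the spectrum is flat and, for $k\ge L^8$, when it decays. Polynomial-time algorithms attain both guarantees. We have also shown that every spectrum admits an approximation scheme under random eigenvectors.

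Two gaps remain. Between the two sharp regimes, Theorem 2 leaves a factor of $2$. We have also not optimized the exponent $8$ in the clipping level. The results are asymptotic, and we have not evaluated the algorithms numerically.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

For a fixed unit vector $x$, the variable $x^\top Bx$ is stochastically dominated by $n\sum_j\bar\sigma_jg_j^2/|g|^2$. Here $g$ is standard Gaussian in dimension at least $n-r$. Since $n=ke^L$, for large $L$ we have

$$\mathbb P(|g|^2<(1-\epsilon)n)\le e^{-\epsilon^2n/16}\le e^{-2kL}.$$

By the Chernoff bound and Lemma 1(i),

$$\mathbb P\Big(\sum_j\bar\sigma_jg_j^2\ge(1+\epsilon)\Phi\Big)\le e^{-(1+\epsilon)\theta\Phi/2}\prod_j(v_j^*)^{1/2}\le e^{-(1+\epsilon)kL}.$$

Take an $\epsilon$-net of the unit sphere in each subspace. There are at most $e^{k(L+1)}(3/\epsilon)^k$ points in total, so the union bound fails with probability at most $e^{-\epsilon L/2}$. Passing from the nets to the spheres costs a factor $(1-\epsilon)^{-2}$. Finally, $(1+\epsilon)(1-\epsilon)^{-3}\le1+5\epsilon$. □

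### A.2 Proof of Lemma 3

Lemma 1(ii) gives $\theta\le4kL/\epsilon$. Put $v_j=1+(1-3\epsilon)(v_j^*-1)$. Then

$$\sum_jJ(v_j)\le2(1-3\epsilon)kL,\qquad1-3\epsilon\le\sum_j\bar\sigma_jv_j\le1,\qquad v_j-1\le\theta\bar\sigma_jv_j.$$

Choose $K\ge2$, depending only on $\epsilon$, such that $v-1\le(1+\epsilon)J(v)$ for $v>K$. Define diagonal matrices $D_0$ and $D(s)$ as follows.

- If $v_j>K$, set $(D_0)_{jj}=\sqrt{v_j-1}$ and $D(s)_{jj}=0$.
- If $v_j\le K$, set $(D_0)_{jj}=0$ and $D(s)_{jj}=(v_j-1)/(1+(v_j-1)s)$.

Let $Q(s)=D_0^2+\int_0^sD(u)^2du$. For $v_j\le K$, direct integration gives

$$Q(1)_{jj}=\frac{(v_j-1)^2}{v_j},\qquad\int_0^1Q(s)_{jj}\,ds=J(v_j),\qquad\int_0^1\big(1+(1-s)D(s)_{jj}\big)^2ds=v_j.$$

Therefore $\int_0^1(\epsilon kL+\operatorname{tr}Q(s))\,ds\le(2-3\epsilon)kL$. Choose $0=s_0<\dots<s_k=1$ to divide this integral into equal parts. Set $\Delta_b=s_b-s_{b-1}$ and $D_p=D(s_p)$ for $p\ge1$.

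Since $D(s)$ decreases, $Q_b\preceq Q(s_{b-1})$. Since $Q(s)$ increases, (i) follows.

For $v_j\le K$, the function $(1+(1-s)D(s)_{jj})^2$ is monotone and bounded by $K^2$. Its Riemann sum is thus $v_j-O(1/k)$. For $v_j>K$, coordinate $j$ contributes exactly $\bar\sigma_jv_j$ to $W$. As $\operatorname{tr}\bar\Sigma\le1$, this proves (ii).

Finally, $\|D_p\|\le K$, $D_p\preceq\theta K\bar\Sigma$ and $D_0^2\preceq\theta v_1^*\bar\Sigma$. Every $j$ satisfies $Q(1)_{jj}\le2(v_j-1)^2/v_j\le2\theta^2\bar\sigma_j^2v_j$. Dividing by $\bar\sigma_j$ and summing gives (iii). □

### A.3 Proof of the Upper Bound in Theorem 2

We construct the first $r$ eigenvectors so that their part of $A$ has SPCA value at most about $\Psi=\Psi(\lambda)$. The other eigenvectors are chosen uniformly in the orthogonal complement. By Lemma 2, their part has value at most $(1+5\epsilon)\Phi(\bar\lambda)$ with positive probability. Subadditivity of $w^*$ then gives the bound.

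**Step 1. A distribution for the columns.** Put $M_j=(\sigma_j/\tau-1)_+$ and $M=\sum_{j\le n}M_j$. Then

$$\Psi=k\tau M,\qquad\sum_{j\le n}J(1+M_j)=M-2L,\qquad M\ge2L.$$

Let $\ell=\lceil\epsilon^2L\rceil$, so that $\ell\le\epsilon^2M$. Let $\xi\in\mathbb R^r$ have independent coordinates. The first $\ell$ are uniform signs, and the rest are standard Gaussians. Define the event

$$\mathcal G=\Big\{\sum_{\ell<j\le r}M_j(\xi_j^2-1)\le\epsilon M,\quad|\xi|^2\le2r\Big\},$$

and put $g=\xi1_{\mathcal G}$. Since $M_j\le M/\ell$ for $j>\ell$, the Gaussian tail bound gives $\mathbb P(\mathcal G^c)\le e^{-cL}$.

**Step 2. An exponential moment.** Let $\Sigma_r=\mathrm{Diag}(\sigma_1,\dots,\sigma_r)$. Fix a unit vector $u$, and put $a=\Sigma_r^{1/2}u/\sqrt\tau$. Then $\sum_ja_j^2/(1+M_j)\le1$. By Cauchy–Schwarz,

$$(a^\top\xi)^2\le\sum_{j\le\ell}(1+M_j)+X^2,$$

where $X=\sum_{j>\ell}b_j\xi_j$ for a deterministic vector $b$ with $\sum_{j>\ell}b_j^2/(1+M_j)=1$.

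Bound $1_{\mathcal G}$ by $\exp\big(\frac12[\epsilon M-\sum_{\ell<j\le r}M_j(\xi_j^2-1)]\big)$. A Gaussian integral then gives

$$\mathbb E\,e^{(1-\epsilon)X^2/2}1_{\mathcal G}\le\epsilon^{-1/2}\exp\Big(\frac12\Big[\epsilon M+\sum_{\ell<j\le r}J(1+M_j)\Big]\Big).$$

For the first $\ell$ coordinates, write $M_j=J(1+M_j)+\log(1+M_j)$. We have $\sum_{j\le\ell}\log(1+M_j)\le\sqrt{\ell M}\le\epsilon M$. Hence, for large $L$,

$$\log\mathbb E\,e^{(1-\epsilon)(a^\top g)^2/2}\le\tfrac12(1+3\epsilon)M-L.$$

**Step 3. All supports.** Let $G$ have $n$ independent columns $g_i$ distributed as $g$. For fixed $u$ and $|S|=k$,

$$\mathbb P\Big((1-\epsilon)\sum_{i\in S}(a^\top g_i)^2\ge(1+4\epsilon)kM\Big)\le e^{-(1+\epsilon)kL}.$$

Take a union bound over all supports and an $\epsilon$-net of the sphere in $\mathbb R^r$. The net has at most $(3/\epsilon)^k$ points because $r\le k$. With probability at least $0.9$,

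$$\max_{|S|=k}\|\Sigma_r^{1/2}G_S\|^2\le(1+4\epsilon)(1-\epsilon)^{-3}\Psi.$$

**Step 4. Orthonormalization.** Put $\Gamma=GG^\top/n$. We have $\|\mathbb E\Gamma-I\|=O(re^{-cL})$ and $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le4r^2/n$. So, after decreasing $c$, we have $\|\Gamma^{-1/2}-I\|\le e^{-cL}$ with probability at least $0.9$.

Take the rows of $\Gamma^{-1/2}G/\sqrt n$ as the first $r$ eigenvectors. They are orthonormal, and their part of $A$ is the Gram matrix of $\Sigma_r^{1/2}\Gamma^{-1/2}G$. Since $\Psi\ge k\sigma_1/2$,

$$\|\Sigma_r^{1/2}(\Gamma^{-1/2}-I)G_S\|^2\le2kr\sigma_1e^{-2cL}\le\epsilon^2\Psi$$

for large $L$. This part of $A$ therefore has SPCA value at most $(1+12\epsilon)\Psi$. Rescaling $\epsilon$ completes the proof. □
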